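\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lab}{\mathsf{L}}
\newcommand{\Le}{\mathsf{L}^{-\epsilon}}
\newcommand{\Al}{\Sigma_{\mathsf a}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\Bx}{\mathcal{B}}
\newcommand{\until}{\mathbin{\mathsf U}}
\newcommand{\nex}{\mathord{\bigcirc}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\begin{abstract}
When a stochastic control system and its abstraction have $\epsilon$-close outputs, deflating and inflating a specification by $\epsilon$ gives a lower and an upper bound on the probability of satisfaction. This paper asks how the gap between these bounds grows with the time horizon $T$. We assume polyhedral labels and outputs that receive fresh Gaussian noise of level $\sigma\le1$ in every direction. In the first part, the conditional mean of the output is Lipschitz in the past outputs, with summable constants. For a syntactically co-safe temporal logic formula of until depth $r\ge1$, we prove that the gap is $O((\epsilon/\sigma)\log^{r-1/2}T)$, and for every $r$ some formula attains this order. In the second part, we classify all co-safe regular specifications. The worst-case gap either is at most $\epsilon/\sigma$ times a power of $\log T$ or has order $\min\{1,T\epsilon/\sigma\}$, and a finite test on the minimal automaton decides which. A second test gives the corresponding dichotomy for arbitrary history-dependent policies. As an application, grid abstractions of contractive systems with bounded drift verify formulae of until depth $r$ over an unbounded horizon with a mesh of order $\sigma^{2r}$, at fixed accuracy and small $\sigma$.
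\end{abstract}

\title[Horizon Dependence of Abstraction Bounds]{Horizon Dependence of Abstraction Bounds for Co-Safe Specifications of Control Systems with Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Large stochastic systems are usually analyzed through simpler models whose outputs stay within a distance $\epsilon$ of the original ones. Lavaei, Soudjani and Zamani \cite{LSZ19} build such abstractions for networks and use them for syntactically co-safe linear temporal logic (scLTL). By shrinking and enlarging the labeled regions by $\epsilon$, they enclose the probability of satisfaction between two numbers computed on the abstraction. They do not estimate the distance between these numbers, and they use the formula only through its automaton. How wide does the enclosure have to be over a long horizon $T$, and does it matter that the automaton comes from a temporal logic formula?

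Suppose the output has noise of level $\sigma$. At each step it may fall within $\epsilon$ of a label boundary with probability of order $\epsilon/\sigma$, which suggests a gap of order $T\epsilon/\sigma$. Error bounds for finite abstractions show the same linear growth, from \cite{AKLP10,SA13,TMKA13} to the recent work \cite{ZS26}. Unbounded horizons are reduced in \cite{TA12} to a finite one governed by an exit time, which can be exponential in $1/\sigma^2$. Lower and upper bounds for scLTL are also computed in \cite{HS18} by robust dynamic programming. We are not aware of a polylogarithmic estimate of the gap for general formulae.

Such estimates are known in two other settings. Nazarov's inequality \cite{Naz03,CCK17} bounds by $O((\epsilon/\sigma)\sqrt{\log T})$ the probability that the maximum of $T$ jointly Gaussian variables, of variance at least $\sigma^2$, lies in an interval of length $\epsilon$. It covers invariance of a polyhedron for linear systems. The extension in \cite{PT21} to a minimum of maxima allows general Gaussian correlations, but is polynomial in the number of maxima. For independent unbiased bits, polynomial-size circuits of constant depth have polylogarithmic average sensitivity \cite{LMN93,Bop97}, by H{\aa}stad's switching lemma \cite{Has86}. The regular languages with such circuits are characterized in \cite{BCST92}. The response of automata to a small bias in independent bits is studied in \cite{BV10}.

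Our results go beyond these in three ways. All of them assume polyhedral labels and fresh Gaussian noise in every output direction. First, we bound the gap by $O((\epsilon/\sigma)\log^{r-1/2}T)$ for formulae of until depth $r\ge1$, and show that this exponent is optimal for each $r$. This requires a summable Lipschitz dependence on past outputs, but the closed loop may be nonlinear and unstable. Second, under the same condition, we determine exactly which co-safe automata have a polylogarithmic gap, and show that all others have a linear one. The first class includes languages with no polynomial-size circuits of constant depth. Third, we obtain the corresponding classification for arbitrary policies, under which some scLTL formulae do have a linear gap.

The proofs use Razborov's argument for the switching lemma \cite{Raz95,Bea94} and an induction on ideals modeled on Sch\"utzenberger's \cite{Sch65}. To these we add a partition of the output space that turns the boundary layers of a dependent process into a random restriction, and the observation that only substitutions of one letter by a neighboring letter matter.

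The estimates are informative when $\epsilon$ is small compared with $\sigma$. The dominant randomness must therefore be common to the two systems. It may be a shared disturbance, a randomized input, or a coupling introduced only for the analysis. Further independent noises, as in \cite{LSZ19}, enter through $\epsilon$.

\section{Discrete-Time Stochastic Control Systems}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $B(z,\varrho)$ for an open ball. All maps are Borel measurable. For a horizon $T\ge1$, a precision $\epsilon>0$ and a noise level $\sigma$, we put
\[
\lambda:=1+\ln T,\qquad \theta:=\epsilon/\sigma .
\]
The positive constants $C,c,T_0$ may change from line to line. Unless stated otherwise, they depend only on the specification and the labeling, including the output dimension $m$.

\subsection{Systems with Noisy Outputs}
We place our hypotheses directly on a closed-loop output $y(1),y(2),\ldots\in\R^m$. It may be the output of the concrete system or of the abstraction.

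\begin{assumption}\label{A1}
For some $0<\sigma\le1$ and some maps $\mu_k$,
\[
y(k)=\mu_k\big(y(1),\ldots,y(k-1),\zeta\big)+\sigma\xi(k),\qquad k\ge1,
\]
where the $\xi(k)$ are independent standard Gaussian vectors and $\zeta$ is a random element independent of them.
\end{assumption}

\begin{assumption}\label{A2}
There are $\ell_1,\ell_2,\ldots\ge0$ with $\sum_{j\ge1}\ell_j\le\ell$ such that, for all arguments,
\[
\|\mu_k(y,\zeta)-\mu_k(y',\zeta)\|\le\sum_{j<k}\ell_{k-j}\|y(j)-y'(j)\| .
\]
\end{assumption}

Consider the state-space model
\begin{equation}\label{sys}
x(k+1)=f_k(x(k),\nu(k))+R\varsigma(k),\qquad y(k)=C_yx(k),
\end{equation}
where $x(k)\in\R^n$ and the $\varsigma(k)$ are independent standard Gaussian vectors, independent of $x(0)$. This includes interconnections of the slope-restricted systems of \cite[Section 5]{LSZ19}. An input is \emph{causal} if $\nu(k)$ is a function of $x(0),\varsigma(0),\ldots,\varsigma(k-1)$ and an independent randomization.

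\begin{lemma}\label{lem:sys}
Suppose $C_yRR^TC_y^T\succeq\sigma^2I_m$ with $0<\sigma\le1$. Let $J:=R(C_yR)^\dagger$, where $\dagger$ denotes the pseudoinverse.
\begin{itemize}
\item[i)] For every causal input, \eqref{sys} can be realized so that Assumption~\ref{A1} holds.
\item[ii)] Let $\nu(k)=\gamma_k(x(k))$ and $g_k(x):=f_k(x,\gamma_k(x))$. Suppose that, for some norm on $\R^n$, every $C_yg_k$ is $\ell_0$-Lipschitz and every $(I-JC_y)g_k$ is $\rho$-Lipschitz with $\rho<1$. Then Assumption~\ref{A2} holds with $\ell=\ell_0\|J\|/(1-\rho)$, where $\|J\|$ is the induced norm.
\end{itemize}
\end{lemma}

All proofs are collected in the Appendix. If $C_y=I$, then $I-JC_y=0$, and ii) only asks for a uniformly Lipschitz closed loop.

\section{Perturbed Specifications}
Finitely many hyperplanes cut $\R^m$ into open \emph{chambers}. Throughout, the labeling $\Lab:\R^m\to\Al$ is \emph{polyhedral}: it is constant on each chamber, and every point has the label of a chamber whose closure contains it. The alphabet $\Al$ consists of the labels that occur, and $N:=|\Al|$. Two distinct letters are \emph{adjacent} if they label chambers with a common facet.

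A specification is a deterministic finite automaton (DFA) $\Aut$ over $\Al$ with set of locations $Q$. We write $q\cdot v$ for the location reached from $q$ on the word $v$. We write $y\models_T\Aut$ if $\Lab(y(1))\cdots\Lab(y(T))$ is accepted. We call $\Aut$ \emph{co-safe} if a location is accepting exactly when all its successors are.

Formulae of scLTL \cite{KV01} are built from true, atomic propositions and their negations by $\wedge$, $\vee$, $\nex$ and $\until$, with $\lozenge\phi:=\mathrm{true}\until\phi$. The \emph{until depth} is the largest number of nested operators $\until$. The co-safe DFA $\Aut_\phi$ accepts the good prefixes of $\phi$, that is, the words all of whose infinite continuations over $\Al$ satisfy $\phi$.

As in \cite[Section 6]{LSZ19}, let $\Le(z):=\Lab(B(z,\epsilon))$ be the set of letters seen within distance $\epsilon$ of $z$.

\begin{definition}
Let $\underline P(y)$ and $\overline P(y)$ be the probabilities that $\Aut$ accepts every word, respectively some word, of $\prod_{k=1}^T\Le(y(k))$. The \emph{gap} is $\Delta(y):=\overline P(y)-\underline P(y)$.
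\end{definition}

Equivalently, $\Delta(y)$ is the probability that the robustness degree \cite{FP09} of the trajectory is below $\epsilon$ in absolute value. If $\PP(\max_{k\le T}\|y(k)-\hat y(k)\|\ge\epsilon)\le\delta$, the definition gives
\begin{gather}
\underline P(\hat y)-\delta\le\PP(y\models_T\Aut)\le\overline P(\hat y)+\delta,\label{sandwich}\\
|\PP(y\models_T\Aut)-\PP(\hat y\models_T\Aut)|\le\delta+\min\{\Delta(y),\Delta(\hat y)\}.\label{transfer}
\end{gather}
The upper bound in \eqref{sandwich} is that of \cite{LSZ19}. The lower bound is at least as large as theirs, which rejects every trajectory that approaches a label boundary; see also \cite[Proposition 6]{HS18}. For $\delta=0$, both ends are attained by suitable, possibly noncausal, perturbations of $\hat y$. Thus closeness alone gives no narrower enclosure.

Let $W_{\rm any}(T,\theta)$ be the supremum of $\Delta(y)$ over all $0<\sigma\le1$, with $\epsilon=\theta\sigma$, and all outputs satisfying Assumption~\ref{A1}. Let $W_\ell(T,\theta)$ be the supremum when Assumption~\ref{A2} is imposed as well. Each $y(k)$ is within $\epsilon$ of a given hyperplane with probability at most $\theta$, so
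\begin{equation}\label{trivial}
W_0\le W_\ell\le W_{\rm any}\le\min\{1,C\theta T\}.
\end{equation}

\section{The Gap for Properties Expressed as scLTL}
Our first main result replaces the horizon in \eqref{trivial} by a power of its logarithm.

\begin{theorem}\label{thm:ltl}
Let $\Lab$ be polyhedral and let $\phi$ be an scLTL formula of until depth at most $r$, where $r\ge1$. Then, for $\Aut_\phi$ and all $T,\theta,\ell$,
\[
W_\ell(T,\theta)\le C(1+\ell)\,\theta\,(1+\ln T)^{r-1/2}.
\]
\end{theorem}

The state dimension and the number of subsystems affect this bound only through $\ell$ and $\theta$. The next theorem shows that each level of nesting can cost a full logarithm.

\begin{theorem}\label{thm:sharp}
For every $r\ge1$ there are a polyhedral labeling of $\R$ and an scLTL formula of until depth $r$ such that
\[
W_0(T,\theta)\ge c\min\{1,\theta(1+\ln T)^{r-1/2}\}\qquad(T\ge T_0,\ 0<\theta\le1).
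\]
Indeed, for an open-loop system $y(k)=\nu(k)+\sigma\xi(k)$, the probabilities of satisfaction of $y$ and $y+\epsilon/2$ can differ by this amount.
\end{theorem}

\section{Classification of Co-Safe Automata}
Two patterns in the automaton are responsible for linear growth.

\begin{definition}
Let $a,b$ range over pairs of adjacent letters.
\begin{itemize}
\item A \emph{recurrent fork} is a location $q$, together with $a,b$, such that $q\cdot a\ne q\cdot b$ and $q$ is reachable from both.
\item A \emph{boundary counter} consists of $a,b$, a possibly empty word $v$, and a set $S\subseteq Q$ on which $av$ and $bv$ act as two different permutations.
\end{itemize}
\end{definition}

Both patterns can be found by a finite search, since words induce only finitely many maps on $Q$. An automaton with a boundary counter has a recurrent fork.

\begin{theorem}[Lipschitz closed loops]\label{thm:lip}
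Let $\Lab$ be polyhedral and $\Aut$ a DFA.
\begin{itemize}
\item[i)] If $\Aut$ has no boundary counter, then $W_\ell(T,\theta)\le C(1+\ell)\theta(1+\ln T)^{r-1/2}$, where $r$ is the number of $\mathcal J$-classes of its transition monoid.
\item[ii)] If $\Aut$ is minimal and co-safe and has a boundary counter, then $W_0(T,\theta)\ge c\min\{1,\theta T\}$ for $T\ge T_0$ and $0<\theta\le1$.
\end{itemize}
\end{theorem}

Policies that switch with the location of the automaton generally violate Assumption~\ref{A2}. They are covered by the second dichotomy.

\begin{theorem}[Arbitrary policies]\label{thm:any}
Let $\Lab$ be polyhedral and $\Aut$ a DFA.
\begin{itemize}
\item[i)] If $\Aut$ has no recurrent fork, then $W_{\rm any}(T,\theta)\le C\theta\sqrt{1+\ln T}$.
\item[ii)] If $\Aut$ is minimal and co-safe and has a recurrent fork, then $W_{\rm any}(T,\theta)\ge c\min\{1,\theta T\}$ for $T\ge T_0$ and $0<\theta\le1$.
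\end{itemize}
\end{theorem}

For minimal co-safe automata, fixed $\ell$, $\theta\le1$ and large $T$, there are thus three cases.
\begin{center}
\begin{tabular}{lll}
\toprule
Automaton & $W_\ell$ & $W_{\rm any}$\\
\midrule
no recurrent fork & $O(\theta\sqrt{\log T})$ & $O(\theta\sqrt{\log T})$\\
fork, but no boundary counter & $O(\theta\log^{O(1)}T)$ & $\Theta(\min\{1,\theta T\})$\\
boundary counter & $\Theta(\min\{1,\theta T\})$ & $\Theta(\min\{1,\theta T\})$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}\label{rem:sigma}
The suprema include the noise level. All our lower bounds are realized by $y(k)=\nu(k)+\sigma\xi(k)$ with bounded inputs, for every $\sigma\le c/\sqrt{\ln(eT/\theta)}$. For fixed $\theta$, they therefore apply to horizons up to an exponential in $1/\sigma^2$.
\end{remark}

\section{Grid Abstractions}
Consider, with $0<\sigma\le1$ and the full state as output,
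\begin{align*}
x(k+1)&=f_k(x(k),\nu(k))+\sigma\varsigma(k),\\
\hat x(k+1)&=\Pi\big(f_k(\hat x(k),\nu(k))+\sigma\varsigma(k)\big),\qquad \hat x(0)=x(0).
\end{align*}
Here every $f_k(\cdot,\nu)$ is $\rho$-Lipschitz with $\rho<1$, and $\Pi$ rounds to a grid with $\|\Pi(z)-z\|\le\eta$. Put $\epsilon:=2\eta/(1-\rho)$. Let $E_T$ be the absolute difference between the two probabilities of satisfaction, each maximized over causal inputs. For a co-safe automaton, $T=\infty$ refers to eventual acceptance.

\begin{corollary}\label{cor:grid}
Let $\Lab$ be polyhedral, and assume one of the following.
\begin{itemize}
\item[i)] There is no input, and $\Aut=\Aut_\phi$ for an scLTL formula of until depth at most $r$, where $r\ge1$.
\item[ii)] The automaton $\Aut$ is co-safe and has no recurrent fork. In this case put $r:=1$.
\end{itemize}
Then $E_T\le C(\epsilon/\sigma)(1+\ln T)^{r-1/2}$ for finite $T$. If also $\|f_k\|\le\bar f$ for all $k$, then
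\[
E_T\le C\epsilon\,\sigma^{-2r}+\exp\big(-e^{1/\sigma^2}\big)\qquad\text{for all }T\le\infty,
\]
where $C$ now depends on $\bar f$ as well.
\end{corollary}

At fixed accuracy, a mesh of order $\sigma/\log^{r-1/2}T$ suffices, whereas a bound linear in $T$ asks for a mesh proportional to $1/T$. For $T=\infty$ and small $\sigma$, the required inverse mesh is polynomial in $1/\sigma$, even if the time to acceptance is exponential in $1/\sigma^2$. Since $E_T$ depends only on the two models separately, the abstraction need not have access to the concrete noise.

\section{Case Study}
Label the intervals $(-\infty,0]$, $(0,1]$ and $(1,\infty)$ by $\mathsf a$, $\mathsf b$ and $\mathsf c$.

The automaton of $\lozenge\mathsf c$ has no recurrent fork. Take a small $\sigma$, and let the mean of the output be $0$ for $T-1$ steps and then $2$. Then $\underline P$ is close to one, while the lower bound of \cite{LSZ19} is at most $e^{-c\theta(T-1)}$ for $\theta\le1$. It is thus essential not to reject every visit to a boundary layer.

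The automaton of $\lozenge(\mathsf a\wedge\nex\mathsf c)$ has a recurrent fork at its initial location. Its gap is $O(\theta\sqrt{\log T})$ for Lipschitz closed loops and linear for arbitrary policies. The property ``$\mathsf c$ occurs, and an even number of letters $\mathsf a$ precede its first occurrence'' has a boundary counter with empty $v$. Its gap is linear even in open loop.

Next, accept the words with a prefix $w\mathsf c$, where $w$ consists of blocks $\mathsf{aa}$ and $\mathsf{bb}$ and the number of blocks $\mathsf{bb}$ is even. This language encodes parity, so it has no polynomial-size circuits of constant depth \cite{Has86}. Yet its minimal automaton has no boundary counter. Indeed, the permutations of a counter fix the two absorbing locations, so they permute a nonempty set of other locations. The two letters must then be $\mathsf a,\mathsf b$. Every location $q$ of this set survives both, so it lies between blocks. The word $v$ must be empty, since its first letter would kill $q\cdot\mathsf a$ or $q\cdot\mathsf b$. But then $q\cdot\mathsf a$ belongs to the set and lies inside a block, a contradiction. Hence $W_\ell$ is polylogarithmic.

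Finally, take the $222$-dimensional network of \cite[Section 7]{LSZ19}, with its $3$-dimensional abstraction, its interface and matched initial states. Write $s$ for its noise intensity, which is $0.007$ there. Substituting the interface shows that $z:=y-\hat y$ satisfies
\[
z(k+1)=(0.5I_3+\hat M)z(k)+s\varsigma(k),\qquad z(0)=0 .
\]
The abstract coupling matrix $\hat M$ is symmetric, with eigenvalues $0$ and $-0.9\cdot222/221$. Thus $z(k)$ is centered Gaussian with covariance at most $\frac43s^2I_3$, and \eqref{sandwich} holds with $\epsilon=3s\sqrt{\ln(3T/\delta)}$ for $0<\delta<1$. Apply a randomized Markov policy $\hat\nu(k)=\gamma_k(\hat x(k))+\sigma\xi(k+1)$, with $\sigma\le1$, uniformly Lipschitz $\gamma_k$, and $\xi$ independent of $\varsigma$. Then $\hat y=\hat x$ satisfies both assumptions. For until depth $r\ge1$, the enclosure \eqref{sandwich} has width at most
\[
2\delta+C(1+\ell)\,\frac{s}{\sigma}\,\ln^{r}(3T/\delta).
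\]
The task considered in \cite{LSZ19} is to stay safe and visit two targets. It has a DFA whose only cycles are self-loops. By Theorem~\ref{thm:any}, the width for that task is at most $2\delta+C(s/\sigma)\ln(3T/\delta)$, even for discontinuous and history-dependent $\gamma_k$.

\section{Discussion}
For polyhedral labels and outputs with fresh Gaussian noise, we determined which co-safe specifications accumulate a linear gap under an $\epsilon$-perturbation. Under the Lipschitz assumption, no scLTL formula does, and the until depth gives the optimal worst-case exponent of the logarithm. Under arbitrary policies, the obstruction is a recurrent fork. Our constants are not optimized and grow quickly with the formula and the output dimension, so the results give orders of growth rather than numerical certificates. We have not determined the exact exponent for each individual automaton, and the results do not cover outputs with noise-free directions.

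\section{Appendix}

\begin{proof}\textbf{(Lemma~\ref{lem:sys})}
Since $\|(C_yR)^\dagger\|\le1/\sigma$, we can realize the noise as $\varsigma(k)=\varsigma'(k)+\sigma(C_yR)^\dagger\xi(k+1)$ with independent Gaussian summands. Let $\zeta$ collect $x(0)$, all $\varsigma'(k)$ and the randomization of the input. With $v(k):=f_k(x(k),\nu(k))+R\varsigma'(k)$,
\[
y(k+1)=C_yv(k)+\sigma\xi(k+1),\qquad x(k+1)=(I-JC_y)v(k)+Jy(k+1).
\]
By induction, $x(k)$, the past noises, and hence $v(k)$ are functions of $\zeta,y(1),\ldots,y(k)$. This gives i). In case ii), for fixed $\zeta$, replacing $y$ by $y'$ changes $x(k)$ by at most $\|J\|\sum_{j\le k}\rho^{k-j}\|y(j)-y'(j)\|$. Take $\ell_j=\ell_0\|J\|\rho^{j-1}$.
\end{proof}

\subsection*{Auxiliary results}
A set of letters is \emph{connected} if it is nonempty and induces a connected subgraph of the adjacency graph.

\begin{lemma}\label{lem:cells}
There is a constant $C_0$, depending only on $\Lab$, with the following property. For $0<h\le1$ and $0<\epsilon\le h/C_0$, the space $\R^m$ has a countable Borel partition into cells of diameter at most $h$. Each cell $Z$ has a connected set of letters $A$ and is the disjoint union of sets $Z^*$ and $Z^a$, $a\in A$, such that:
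\begin{itemize}
\item $\Le=A$ on $Z^*$, and $\Le=\{a\}$ on $Z^a$;
\item the sets $Z^a$ have equal volumes, and $\vol Z^*\le C_0(\epsilon/h)\vol Z^a$.
\end{itemize}
\end{lemma}

\begin{proof}
Every set $\Le(z)$ is connected. Indeed, each of its letters labels a chamber meeting $B(z,\epsilon)$, and a generic segment in this ball crosses one hyperplane at a time.

There is $0<\kappa\le1$ such that, for every chamber $G$, every $z\in\overline G$ and $0<\varrho\le1$, the set $G\cap B(z,\varrho)$ contains a ball of radius $2\kappa\varrho$. To see this, write $\overline G$ as a polytope plus its recession cone, and accordingly $z=z_1+z_2$. Translating a fixed ball of $G$ by $z_2$ gives a ball in $G$ at bounded distance from $z$. Now shrink it towards $z$.

Put $\varrho=h/6$, assume $\epsilon\le\kappa\varrho$, and tile $\R^m$ by half-open cubes $U$ of diameter $\varrho$. Consider the pairs $(U,A)$ with $|A|\ge2$ for which $Z^*:=\{z\in U:\Le(z)=A\}$ is nonempty. This set lies within $\epsilon$ of the hyperplanes, so $\vol Z^*\le C\epsilon\varrho^{m-1}$. For each $a\in A$, the previous paragraph gives a ball of radius $\kappa\varrho$ on which $\Le=\{a\}$, contained in the $2\varrho$-neighborhood of $U$.

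Each of these balls meets the balls of at most $M$ triples $(U,A,a)$, including its own, where $M$ depends only on $\Lab$. Enumerate the triples. In each ball choose a Borel subset $Z^a$ with a fraction $1/M$ of its volume, disjoint from all earlier choices. This is possible because those cover at most a fraction $(M-1)/M$. The cell $Z^*\cup\bigcup_aZ^a$ has diameter at most $5\varrho$ and the required volume ratio. On the remaining set, $\Le$ is a singleton. Partition this set by cube and letter, taking $Z^*=\emptyset$.
\end{proof}

A \emph{box} is a set of words $\Bx=\prod_{k=1}^TA_k$ with all $A_k$ connected. A \emph{restriction} of $\Bx$ is an element $s\in\prod_k(A_k\cup\{*\})$. It defines the box $\Bx_s$ of words in $\Bx$ that agree with $s$ wherever $s_k\ne*$. Write $s^{k\to a}$ for $s$ with its $k$-th entry replaced by $a$. For $\beta\ge1$, a random restriction with law $\mathsf m$ is \emph{$(p,\beta)$-regular} if, for all $s$, $k$ and $a,b\in A_k$,
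\begin{align}
\mathsf m(s^{k\to*})&\le p\,\mathsf m(s^{k\to a}),\label{reg1}\\
\mathsf m(s^{k\to b})&\le\beta\,\mathsf m(s^{k\to a}).\label{reg2}
\end{align}
The entries need not be independent.

The \emph{depth} of a function on a box is the least depth of a decision tree that computes it by querying letters. A \emph{term} is a conjunction of conditions $\omega_k=a$, with $a\in A_k$, at distinct positions. A \emph{list of width $w$} is a finite sequence of terms that cover the box, each with at most $w$ conditions and with an attached value. It returns the value of the first satisfied term. A tree of depth $d$ is a list of width $d$. Any function of several lists is a list whose width is the sum of their widths: order the tuples of terms lexicographically and discard the contradictory ones.

The next proof is Razborov's encoding argument \cite{Raz95,Bea94}. We include it to check that \eqref{reg1} is all it needs.

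\begin{lemma}\label{lem:switch}
Let $g$ be a list of width $w$ on $\Bx$, and let $s$ satisfy \eqref{reg1}. For every integer $d\ge1$, the probability that $g$ has depth at least $d$ on $\Bx_s$ is at most $(2Nwp)^d$.
\end{lemma}

\begin{proof}
Compute $g$ on $\Bx_s$ as follows. Take the first term not falsified by the letters known so far. If all its positions are known, return its value. Otherwise query its unknown positions and repeat.

If the depth is at least $d$, fix a path with at least $d$ queries and keep the first $d$. They form consecutive nonempty groups $I_1,\ldots,I_j$, belonging to terms $t_1,\ldots,t_j$. Extend $s$ to $s^+$ by giving each $I_i$ the letters required by $t_i$. By \eqref{reg1}, $\mathsf m(s)\le p^d\mathsf m(s^+)$. For each query, record its index within its term, its answer on the path, and whether it ends its group. There are at most $(2Nw)^d$ records.

The record and $s^+$ determine $s$. Indeed, $t_1$ is the first term not falsified by $s^+$, and the record then identifies $I_1$. Overwrite $I_1$ by the recorded answers. The first term not falsified is now $t_2$, and so on. Finally, restore the stars on all $I_i$. Thus each record accounts for probability at most $p^d$.
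\end{proof}

For integers $r,K\ge1$, an \emph{$(r,K)$-tower} is a sequence of families $\mathcal F_0,\ldots,\mathcal F_r$ of functions on $\Al^T$ with the following properties. Each family has at most $KT^2$ members, and those of $\mathcal F_0$ have depth at most one. For every box and $d\ge1$, if all members of $\mathcal F_{i-1}$ have depth at most $d$ on the box, then all members of $\mathcal F_i$ are lists of width $Kd$ on it.

\begin{lemma}\label{lem:tower}
Let $g\in\mathcal F_r$ in an $(r,K)$-tower, and let $s$ be a $(p,\beta)$-regular restriction of a box $\Bx$. With $\Gamma:=16N^2K\beta(\log_2(KT^2)+3)$,
\[
\PP(g\text{ is not constant on }\Bx_s)\le2NKp\,\Gamma^{r-1}.
\]
\end{lemma}

\begin{proof}
We prove the following for $j=1,\ldots,r$, all boxes and all $p$. If the members of $\mathcal F_{r-j}$ have depth at most $d$ on $\Bx$, where $d\ge1$, then the probability is at most $2NKpd\,\Gamma^{j-1}$. The case $j=1$ follows from Lemma~\ref{lem:switch}.

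Let $j\ge2$ and $t:=1/(16N^2K\beta d)$. If $p>t$, the bound exceeds one, so assume $p\le t$. Obtain $s'$ from $s$ by replacing each letter with a star, independently with probability $t$. Summing \eqref{reg1} and \eqref{reg2} over the other entries, weighted by their replacement probabilities, shows that $s'$ satisfies \eqref{reg1} with parameter
\[
\frac{p+tN\beta}{1-t}\le4tN\beta=\frac1{4NKd}.
\]
Let $D$ be the maximum of $1$ and the depths of the members of $\mathcal F_{r-j+1}$ on $\Bx_{s'}$. Lemma~\ref{lem:switch} gives $\PP(D\ge i)\le KT^22^{-i}$ for $i\ge2$. Hence $\EE D\le\log_2(KT^2)+3$.

Given $s'$, a compatible $s$ has probability proportional to $\mathsf m(s)\,t^{\#\{k:\,s'_k=*,\,s_k\ne*\}}$. So $s$ is conditionally a $(p/t,\beta)$-regular restriction of $\Bx_{s'}$. The induction hypothesis bounds the probability by
\[
2NK(p/t)\,\EE D\;\Gamma^{j-2}\le2NKpd\,\Gamma^{j-1}.
\]
Take $j=r$ and $d=1$ to conclude.
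\end{proof}

\begin{lemma}\label{lem:gauss}
Let $g\in\mathcal F_r$ in an $(r,K)$-tower. Under Assumptions~\ref{A1} and~\ref{A2},
\[
\PP\Big(g\text{ is not constant on }\prod_{k=1}^T\Le(y(k))\Big)\le C(1+\ell)\theta\lambda^{r-1/2},
\]
where $C$ depends only on $r$, $K$ and $\Lab$.
\end{lemma}

\begin{proof}
Put $h:=\sigma/((1+\ell)\sqrt\lambda)$. We may assume $\epsilon\le h/C_0$, since otherwise the bound is trivial. Given $\zeta$, the density of the trajectory is proportional to
\[
\exp\Big(-\frac12\sum_{k=1}^T\|\xi_k(y)\|^2\Big),\qquad \xi_k(y):=\frac{y(k)-\mu_k(y,\zeta)}{\sigma}.
\]
Condition also on the cells $Z_k\ni y(k)$ of Lemma~\ref{lem:cells}, with letter sets $A_k$. Let $\Xi:=\max_{k\le T}\|\xi(k)\|$, and let $\Xi'$ be the supremum of $\max_k\|\xi_k(\cdot)\|$ on $\prod_kZ_k$. The latter is determined by the conditioning. By Assumption~\ref{A2},
\[
\Xi'\le\Xi+(1+\ell)h/\sigma=\Xi+\lambda^{-1/2}.
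\]
If $y',y''\in\prod_kZ_k$ differ at a single time, the same assumption gives $\sum_k\|\xi_k(y')-\xi_k(y'')\|\le\lambda^{-1/2}$. Their densities therefore differ by a factor of at most $\beta:=\exp(\Xi'/\sqrt\lambda)$.

Define a restriction $s$ of $\Bx=\prod_kA_k$ by $y(k)\in Z_k^{s_k}$. Then $\Bx_s=\prod_k\Le(y(k))$. Integrating first over $y(k)$ and using the volumes in Lemma~\ref{lem:cells} shows that $s$ is conditionally $(C_0\beta\epsilon/h,\beta)$-regular. By Lemma~\ref{lem:tower}, the unconditional probability is at most $C(\epsilon/h)\lambda^{r-1}\EE\beta^r$.

It remains to bound $\EE\beta^r$. We have $u\|\xi\|\le u^2+\|\xi\|^2/4$ and $\EE e^{\|\xi\|^2/4}=2^{m/2}$. By Jensen's inequality,
\[
\EE\beta^r\le e^r\big(\EE e^{r\sqrt\lambda\,\Xi}\big)^{1/\lambda}\le e^r\big(T2^{m/2}e^{r^2\lambda}\big)^{1/\lambda}\le2^{m/2}e^{r^2+r+1}.\qedhere
\]
\end{proof}

\subsection*{Upper bounds}

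\begin{proof}\textbf{(Theorem~\ref{thm:ltl})}
Let $\omega\in\Al^T$ and let $v$ be an infinite word. By backward recursion, the truth of subformulae of $\phi$ at positions $k\le T$ of $\omega v$ depends on $v$ only through the set of subformulae that $v$ satisfies. Choose representatives $v_1,\ldots,v_M$ of these sets, where $M\le2^{|\phi|}$ and $|\phi|$ is the length of $\phi$. Then $\omega$ is a good prefix if and only if every $\omega v_j$ satisfies $\phi$.

Let $\mathcal F_0$ consist of the coordinates. For $i\ge1$, let $\mathcal F_i$ consist of the truth values of all subformulae of until depth at most $i$, at all positions $k\le T$ of all words $\omega v_j$. Add the indicator $g$ of good prefixes to $\mathcal F_r$.

Suppose the members of $\mathcal F_{i-1}$ have depth at most $d$ on a box. Then each subformula of until depth at most $i-1$ has, at each position, a tree of depth at most $|\phi|d$. For $i=1$, this holds because it reads at most $|\phi|$ letters. A subformula $\psi_1\until\psi_2$ of until depth at most $i$ is evaluated at $k$ by scanning $l=k,\ldots,T$. If $\psi_2$ holds at $l$, return true; otherwise, if $\psi_1$ fails at $l$, return false. If the scan ends, return the truth value on $v_j$. Replacing each test by the corresponding leaves of its tree gives a list of width $|\phi|d$.

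Every member of $\mathcal F_i$ is a function of at most $M|\phi|$ such lists and coordinates. We thus have an $(r,K)$-tower with $K$ depending only on $\phi$. Apply Lemma~\ref{lem:gauss} to $g$.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:lip} i))}
Let $\mathcal M$ be the monoid of maps $[v]:q\mapsto q\cdot v$, with $[u][v]=[uv]$. Two elements are $\mathcal R$-, $\mathcal L$- or $\mathcal J$-equivalent if they generate the same right, left or two-sided ideal, and $\mathcal H=\mathcal R\cap\mathcal L$. A $\mathcal J$-class is \emph{regular} if it contains an idempotent. We use three standard facts about finite monoids \cite[Chapter 3]{Pin86}.
\begin{itemize}
\item[(G1)] If $xx'\mathrel{\mathcal J}x$, then $xx'\mathrel{\mathcal R}x$. If $x'x\mathrel{\mathcal J}x$, then $x'x\mathrel{\mathcal L}x$.
\item[(G2)] If $x$, $x'$ and $xx'$ lie in one $\mathcal J$-class, that class is regular.
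\item[(G3)] If $x$ lies in a regular class, some $e=xz$ with $e\mathrel{\mathcal R}x$ is idempotent. Right multiplication by $z$ maps the $\mathcal H$-class of $x$ bijectively onto that of $e$, which is a group with identity $e$.
\end{itemize}
Choose ideals $\mathcal M=\mathcal I_0\supset\mathcal I_1\supset\cdots\supset\mathcal I_r=\emptyset$ such that each $J_i:=\mathcal I_{i-1}\setminus\mathcal I_i$ is one $\mathcal J$-class. For a nonempty interval $I$ of positions, put $g_{i,I}(\omega):=[\omega_I]$ if $[\omega_I]\notin\mathcal I_i$, and $g_{i,I}(\omega):=\bot$ otherwise. If $J_i$ is regular, obtain $g'_{i,I}$ by replacing each value in $J_i$ by its $\mathcal H$-class. Otherwise, and for $i=0$, put $g'_{i,I}:=g_{i,I}$. Let $\mathcal F_i:=\{g'_{i,I}\}_I$. The members of $\mathcal F_0$ are constant.

\emph{Step 1: if $g'_{i,I}$ is constant on a box, so is $g_{i,I}$.}
Any two words of a box are joined within it by substitutions of one letter by an adjacent one. If the claim fails, there are thus adjacent letters $a,b$ and words $u,v$ such that $[uav]\ne[ubv]$ are $\mathcal H$-equivalent in a regular class. By (G3), after extending $v$ we may assume that they are distinct elements of a group with identity $e$. This group acts faithfully by permutations on $S:=Q\cdot e$, since each of its elements satisfies $x=exe$. In particular, $u$ is injective on $S$. Hence $avu$ and $bvu$ act as distinct permutations of $S\cdot u$. This is a boundary counter, a contradiction.

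\emph{Step 2: the families form an $(r,9)$-tower.}
Suppose the members of $\mathcal F_{i-1}$ have depth at most $d$ on a box. The leaves of a decision tree are boxes, so by Step 1 all $g_{i-1,I}$ have depth at most $d$ too. Call a word \emph{high} if its image is outside $\mathcal I_{i-1}$, and \emph{low} if its image is in $\mathcal I_i$. All other words have their image in $J_i$. Call a word \emph{known} if it is empty or high. For any interval, a tree of depth $d$ decides whether the factor is known and, if so, returns its image.

A shortest low factor of $\omega_I$ is either a letter or has the form $azb$, with letters $a,b$ and a known word $z$. Indeed, if $z$ were not known, then $[z],[az],[zb]\in J_i$. By (G1), $[zb]\mathrel{\mathcal R}[z]$. Hence $[azb]\mathrel{\mathcal R}[az]$, and $azb$ would not be low. So a list of width $d+2$ decides whether $\omega_I$ is low.

Now suppose $[\omega_I]\in J_i$. Write $\omega_I=zaz'$, where $za$ is the shortest nonempty prefix that is not high. Then $z$ is known and $[za]\in J_i$, so $[za]\mathrel{\mathcal R}[\omega_I]$ by (G1). Scanning the possible prefix lengths gives a list of width $2d+1$ that returns $[za]$, and also $[z']$ if $z'$ is known. Symmetrically, a list of width $d+1$ returns the $\mathcal L$-class of $[\omega_I]$. Together they determine its $\mathcal H$-class. If $J_i$ is not regular, then $z'$ is known by (G2), and $[\omega_I]$ itself is determined.

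Thus $g'_{i,I}$ is a function of $g_{i-1,I}$ and three lists. The total width is $5d+4\le9d$, as required.

Finally, $g_{r,[1,T]}(\omega)=[\omega]$ determines acceptance. By Step 1, acceptance is constant on every box on which $g'_{r,[1,T]}$ is constant. Apply Lemma~\ref{lem:gauss} to the latter function.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:any} i))}
Use Lemma~\ref{lem:cells} with $h:=\sigma/\sqrt\lambda$. Again we may assume $\epsilon\le h/C_0$. Let $q_k$ be the location reached on $\Lab(y(1))\cdots\Lab(y(k))$. Call a cell \emph{critical at time $k$} if its letters do not all lead from $q_{k-1}$ to the same location. Let $\mathcal C_k$ be the event that $y(k)\in Z^*$ for such a cell. If no $\mathcal C_k$ occurs, all words of $\prod_k\Le(y(k))$ have the same run. Hence $\Delta(y)\le\sum_k\PP(\mathcal C_k)$.

By connectedness, a critical cell has two adjacent letters with different successors. As there is no recurrent fork, one of them, say $a$, leaves the strongly connected component of $q_{k-1}$.

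Condition on $\zeta,y(1),\ldots,y(k-1)$. On a cell that meets $B(\mu_k,2\sigma\sqrt\lambda)$, the density of $y(k)$ varies by a factor of at most $e^3$. For a critical cell of this kind, the probability of $Z^*$ is thus at most $e^3C_0\epsilon/h$ times that of $Z^a$. On all other cells, $\|\xi(k)\|\ge2\sqrt\lambda$. There the standard Gaussian density is at most $2^{m/2}e^{-\lambda}$ times the density of $\mathcal N(0,2I_m)$. All sets $Z^*$ lie within $\epsilon$ of the hyperplanes, so these cells contribute at most $C\theta/T$. Consequently,
\[
\PP(\mathcal C_k)\le C\theta\sqrt\lambda\;\PP(\text{the run changes component at time }k)+C\theta/T .
\]
A run changes component fewer than $|Q|$ times. Summing over $k$ completes the proof.
\end{proof}

\subsection*{Lower bounds}
We use $y(k)=\nu(k)+\sigma\xi(k)$ with $0<\theta\le1$. To \emph{play} a letter is to take $\nu(k)$ at a fixed point of a chamber with that label. To \emph{toss} between adjacent letters $a,b$ is to take $\nu(k)$ at a fixed point of their common facet that lies on no other hyperplane.

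In the limit $\sigma\to0$, a play makes $\Le(y(k))$ the intended singleton. A toss is \emph{undecided}, meaning $\Le(y(k))=\{a,b\}$, with probability $\pi:=\PP(|\mathcal N(0,1)|<\theta)\in[\theta/2,0.7]$. Otherwise it gives $\{a\}$ or $\{b\}$ with equal probabilities. We compute in this limit. For small positive $\sigma$, the description is exact unless some $\sigma\|\xi(k)\|$ exceeds a fixed constant. That event has probability at most $CTe^{-c/\sigma^2}$. In the range of Remark~\ref{rem:sigma}, with a small enough constant, this is an arbitrarily small multiple of $\theta$ and can be absorbed in the bounds below.

\begin{proof}\textbf{(Theorem~\ref{thm:sharp})}
We encode an alternating tree of the kind used in circuit lower bounds \cite{Has86}. Assign the letters $\mathsf 0,\mathsf 1,\mathsf o_0,\ldots,\mathsf o_r,\mathsf c_1,\ldots,\mathsf c_r$ to consecutive intervals, with $\mathsf0$ and $\mathsf1$ meeting at the origin. Each letter is also an atomic proposition.

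A word of level $0$ is $\mathsf o_0$ followed by a bit. A word of level $i$ is $\mathsf o_i$, followed by $n$ words of level $i-1$, followed by $\mathsf c_i$. Put $\phi_0:=\nex\mathsf1$ and
\[
\phi_i:=\begin{cases}
(\neg\mathsf c_i)\until(\mathsf o_{i-1}\wedge\phi_{i-1}),&i\text{ odd},\\
(\neg\mathsf o_{i-1}\vee\phi_{i-1})\until\mathsf c_i,&i\text{ even}.
\end{cases}
\]
Then $\phi_r$ is an scLTL formula of until depth $r$. On a word of level $i$, whatever follows it, $\phi_i$ is the disjunction (odd $i$) or conjunction (even $i$) of $\phi_{i-1}$ on the $n$ subwords. A word of level $r$ has length at most $2(n+1)^r$. Take $n:=\lfloor(T/2)^{1/r}\rfloor-1$, so that $\ln n\ge c\lambda$ for large $T$.

Play all markers, pad the word arbitrarily, and use the input $-\sigma t$ at each bit. Define
\[
p_0(t):=\PP(\mathcal N(0,1)>t),\qquad p_i:=(1-p_{i-1})^n .
\]
The probability of satisfaction is $p_r(t)$ for even $r$ and $1-p_r(t)$ for odd $r$. The function $p_r$ is smooth and strictly monotone, with range $(0,1)$.

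Consider the interval of $t$ on which $1/4\le p_r\le3/4$. For large $n$, the inequalities $n^{-2}\le p_i\le3/4$ imply
\[
n^{-2}\le1-(3/4)^{1/n}\le p_{i-1}\le\frac{2\ln n}{n}\le n^{-1/2}.
\]
Thus $n^{-2}\le p_i\le n^{-1/2}$ for all $i<r$ on this interval. In particular, $c\sqrt{\ln n}\le t\le2\sqrt{\ln n}$, so $\sigma t$ is small in the range of Remark~\ref{rem:sigma}. Moreover,
\[
\Big|\frac{d\ln p_i}{d\ln p_{i-1}}\Big|=\frac{np_{i-1}}{1-p_{i-1}}\ge\ln\frac1{p_i},\qquad\Big|\frac{d\ln p_0}{dt}\Big|\ge t .
\]
The chain rule gives $|p_r'(t)|\ge c(\ln n)^{r-1/2}$ throughout the interval. At its right endpoint,
\[
|p_r(t)-p_r(t-\theta/2)|\ge\min\{1/2,\,c\theta\lambda^{r-1/2}\}.
\]
Shifting $y$ by $\epsilon/2$ replaces $t$ by $t-\theta/2$ and leaves the markers unchanged. This proves the second assertion, and \eqref{transfer} gives the first.
\end{proof}

In a minimal co-safe DFA, any two distinct locations are distinguished by a word of each length at least $|Q|$. Indeed, minimality gives a word shorter than $|Q|$ that is accepted from exactly one of them. By co-safety, it can be extended letter by letter so that the rejecting run remains rejecting, while the accepting run remains accepting.

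\begin{proof}\textbf{(Theorem~\ref{thm:lip} ii))}
Let $(a,b,v,S)$ be a boundary counter and put $o:=|S|!$. The block $av(av)^{o-1}$ acts on $S$ as the identity. The block $bv(av)^{o-1}$ acts as a permutation $\tau\ne\mathrm{id}$, and $\tau^o=\mathrm{id}$. Choose $q\in S$ with $\tau(q)\ne q$.

Play a word leading to $q$. Then produce $n\ge cT$ blocks, tossing the first letter of each and playing the others. Leave at least $|Q|$ steps, and fill them with a word that distinguishes $q$ from $\tau(q)$. This input is deterministic.

Suppose that one of the first $n-o$ tosses is undecided. Suppose also that the last $o$ tosses are decided and make the total number of tosses decided as $b$ divisible by $o$. Reading all undecided tosses as $a$ then leads to $q$ after the blocks, and reading exactly one as $b$ leads to $\tau(q)$. So the box contains an accepted and a rejected word. For large $T$,
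\[
\Delta(y)\ge\Big(\frac{1-\pi}2\Big)^{o}\big(1-(1-\pi)^{n-o}\big)\ge c\min\{1,\theta T\}.\qedhere
\]
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:any} ii))}
Let $(q,a,b)$ be a recurrent fork. Play a word leading to $q$, and toss. If the toss is decided, return to $q$ in fewer than $|Q|$ plays and toss again, provided that at least $|Q|$ steps will remain. After the first undecided toss, fill the remaining time with a word that distinguishes $q\cdot a$ from $q\cdot b$. This policy satisfies Assumption~\ref{A1} and has time for at least $cT$ tosses. Hence $\Delta(y)\ge1-(1-\pi)^{cT}$, which gives the claim.
\end{proof}

\begin{proof}\textbf{(Corollary~\ref{cor:grid})}
Drive both systems by the same noise and the same causal input. Then $\|x(k)-\hat x(k)\|\le\eta/(1-\rho)<\epsilon$ for all $k$. The process $x$ satisfies Assumption~\ref{A1}, and in case i) also Assumption~\ref{A2} with $\ell=\rho$. Apply \eqref{transfer} with $\delta=0$, together with Theorem~\ref{thm:ltl} or Theorem~\ref{thm:any}. The estimate is uniform in the input, so it passes to the suprema. This proves the first bound.

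Call a location \emph{settled} if it is accepting or cannot reach an accepting location. Once a run is settled, its verdict never changes. Every location can reach a settled one. Treating the locations in turn therefore gives a nonempty word $z$ that sends all of them to settled locations.

For the second bound, we may assume that $\epsilon$ is below a fixed constant. Each letter $a$ then has a fixed ball on which $\Le=\{a\}$. Since $\|f_k\|\le\bar f$ and $\sigma\le1$, the conditional probability of entering this ball at any step is at least $e^{-C/\sigma^2}$. Take $T_*:=\lceil e^{C'/\sigma^2}\rceil$ with $C'$ large. Both systems have read $z$ by time $T_*$, except with probability at most
\[
\big(1-e^{-C|z|/\sigma^2}\big)^{\lfloor T_*/|z|\rfloor}\le\exp\big(-e^{1/\sigma^2}\big).
\]
Outside this event, their verdicts at every $T\ge T_*$, including $T=\infty$, equal those at $T_*$. Apply the estimate for a fixed input at the horizon $\min\{T,T_*\}$, where $\lambda\le C/\sigma^2$, and take suprema.
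\end{proof}

\end{document}
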